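\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\bf\Large EIGENSIGNATURES FIND THE SURFACES\\[3pt] HIDDEN IN ANY POINT CLOUD}\\[.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em Genovese, Perone-Pacifico, Verdinelli and Wasserman proposed to locate $d$-dimensional structure in data by combining density ridges with a signature built from the eigenvalues of the Hessian of the log density. We prove that this signature, accumulated over bandwidths, detects exactly the mass that is spread along a $d$-dimensional Lipschitz surface. Both implications hold for every distribution or point cloud in a fixed ball, at every resolution, with constants that depend on none of these. The surface may fold and cross itself, and the remaining mass is arbitrary. As a consequence we obtain a distribution-free, finite-sample test for singular features.}
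\end{quote}

\section{Introduction}

Suppose that an unknown fraction of the points $X_1,\ldots,X_n\in\R^D$ lies near a set of dimension $d<D$, and that nothing is known about the other points. Genovese et al.\ (2016) call such sets {\em singular features}. They search for them by computing the ridges of a kernel density estimate and keeping the ridge points at which an {\em eigensignature} $S_d$ is large. Their theory concerns convergence to the sharp ridge of a smooth density. It leaves open the question behind the method: does a large signature mean that a $d$-dimensional object is present, and does every such object produce a large signature? In particular, they ask for a test that a structure is real and for a theory that allows intersections.

We answer these questions for the following multiscale form of their method.
\begin{enumerate}
\item For each bandwidth $h$ between a resolution $h_0$ and $1$, compute the ridge and the signature, scaled so that its largest possible value is $1$.
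\item Charge a point $x$ the average of $(1-S_d)^2$ over the ball $B(x,h)$, or charge it $1$ if the ridge misses that ball.
\item Integrate the charges against $dh/h$ and keep the points whose total is at most $M$.
\end{enumerate}

Our main result, Theorem \ref{main}, has two parts. First, apart from mass $\epsilon$, the retained points are spread along a single Lipschitz image of $[0,1]^d$, at distance $O(h_0)$ from it. Second, any part of the data that is spread along such a surface is retained, apart from mass $\epsilon$, once $M$ is large enough. The constants do not depend on the data, on $n$ or on $h_0$.

This uniformity is the main difficulty. With $J\approx\log(1/h_0)$ scales, the signature may miss its ideal value by $J^{-1/2}$ at each of them, and adding up these errors would allow a distortion of $\exp(\sqrt J)$. In addition, the signature ignores eigenvectors and does not penalize positive eigenvalues, and we have no prior bound on the mass of any ball.

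\smallskip
{\em Related Work.}
Statistical guarantees for ridges and related methods start from a model. This may be one smooth manifold (Genovese et al., 2014; Chen, Li and Yao, 2026), a union of smooth manifolds (Aamari and Berenfeld, 2024; Martinez, Tang and Lin, 2026), or a filament in uniform clutter (Arias-Castro, Donoho and Huo, 2006). Fefferman, Mitter and Narayanan (2016) give a distribution-free test of whether the whole distribution is near a manifold of bounded reach. Their test searches over candidate manifolds.

Geometric measure theory has many almost-everywhere criteria for rectifiability, including those of Preiss (1987), Tolsa and Toro (2015), Azzam and Tolsa (2015) and D\k{a}browski (2021). The closest to our argument is the criterion of Tolsa (2015) and Azzam, Tolsa and Toro (2020), which uses the $\alpha$-numbers of Tolsa (2009) and assumes pointwise doubling. These criteria concern the limit $h_0=0$, where a sample is just a set of atoms. Quantitative results are known for curves (Jones, 1990; Lerman, 2003) and for sets satisfying regularity or flatness hypotheses (David and Semmes, 1991; David and Toro, 2012; Azzam and Schul, 2018). For general measures, Edelen, Naber and Valtorta (2016) give a quantitative sufficient condition. All of these quantitative results take distances to best-fitting planes as their input. We know of no earlier two-sided theorem, uniform over measures and resolutions, for a statistic of the kernel density estimator.

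We borrow several techniques. Compactness and absorption arguments for square functions appear in Jaye, Nazarov and Tolsa (2016). The martingale decomposition follows McLeish (1975), and the surface is built by a stopping-time argument in the style of David and Semmes. The second part of Theorem \ref{main} rests on a uniform version of the theorem of Tolsa (2015), which we prove using Jones (1988) and the estimate of Dorronsoro (1985).

\smallskip
{\em Outline.}
Section 2 reviews ridges and signatures, and Section 3 states the main theorem. Section 4 derives the test and Section 5 gives two examples. The main theorem is proved in Section 6. Section 7 discusses what remains open.

\section{Background: Ridges and Signatures}

Fix integers $0\le d<D$. Balls are closed, and $P$ is any Borel probability measure on $B(0,1/2)\subset\R^D$. Let $\phi_h$ be the $N(0,h^2I)$ density and let $p_h=P*\phi_h$. When $P$ is the empirical measure $P_n$, this is the kernel density estimator. Put
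$$
v_h=h\nabla\log p_h,\qquad H_h=h^2\nabla^2\log p_h,\qquad \Sigma_h=I+H_h .
$$
If $W$ has law proportional to $\phi_h(y-w)\,dP(w)$, then $v_h(y)$ and $\Sigma_h(y)$ are the mean and covariance of $(W-y)/h$. Thus the eigenvalues of $H_h(y)$ satisfy $\lambda_1\ge\cdots\ge\lambda_D\ge-1$. The {\em ridge} at bandwidth $h$ is the set of $y$ at which $\lambda_{d+1}<0$ and $v_h(y)$ lies in the span of the first $d$ eigenvectors, for some choice of eigenbasis.

Let $t_i=\max(-\lambda_i,0)$ and $t_0=0$. The eigensignature of Genovese et al.\ (2016), applied to $H_h(y)$, is
$$
S_d(y,h)=\frac{t_{d+1}^2}{t_D}\prod_{i=1}^d\Bigl(1-\frac{t_i}{t_D}\Bigr),
$$
with $S_d=0$ if $t_D=0$. (The denominators follow their formulas for $D=3$.) Since $t_D\le1$,
\begin{equation}\label{sig}
\max\{t_d,\ 1-t_{d+1}\}\le 1-S_d\le 1 .
\end{equation}
These definitions apply to any nonzero measure of polynomial growth. They are unchanged if the measure is multiplied by a constant, or if space and bandwidth are rescaled together.

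\section{Singular Features at Finite Resolution}

For $N\ge1$, an {\em $N$-surface} is the image of an $N$-Lipschitz map $[0,1]^d\to\R^D$. When $d=0$ it is a set of at most $N$ points. For $0\le h_0\le1$, a measure $Q$ is an {\em $(N,h_0)$-feature} if:

\smallskip
(F1) $Q$ is carried by the set of points within distance $Nh_0$ of some $N$-surface.

(F2) $Q(B(x,r))\le Nr^d$ for all $x$ and all positive $r\ge h_0$.

\smallskip\noindent
Condition (F1) rules out structure of dimension above $d$, and (F2) rules out structure of dimension below $d$. We look for features with $Q\le P$, and we assume nothing about $P-Q$.

Define the {\em deficit} $\delta(x,h)$ to be the average of $(1-S_d(y,h))^2$ over $y\in B(x,h)$, with respect to Lebesgue measure, if the ridge at bandwidth $h$ meets $B(x,h)$. Otherwise set $\delta(x,h)=1$. The {\em score} of $x$ is
$$
A_d(x)=\int_{h_0}^1\delta(x,h)\,\frac{dh}{h}.
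$$

\begin{theorem}\label{main}
Let $\epsilon>0$.

(a) For every $M$ there is $N=N(M,\epsilon,D)$ with the following property. For every $P$ and every $h_0\in[0,1]$, there is an $(N,h_0)$-feature $Q\le P|_{\{A_d\le M\}}$ of mass at least $P(A_d\le M)-\epsilon$.

(b) For every $N$ there is $M=M(N,\epsilon,D)$ with the following property. For every $P$, every $h_0\in[0,1]$ and every $(N,h_0)$-feature $Q\le P$, we have $Q(A_d>M)\le\epsilon$.
\end{theorem}

The {\em $d$-rectifiable part} of $P$ is the largest measure below $P$ that is carried by countably many surfaces and is absolutely continuous with respect to Hausdorff measure ${\cal H}^d$.

\begin{corollary}
When $h_0=0$, the restriction of $P$ to $\{A_d<\infty\}$ is the $d$-rectifiable part of $P$.
\end{corollary}

\begin{proof}
Every $(N,0)$-feature is rectifiable, so (a) gives one inclusion. On the rectifiable part, $\sup_rP(B(x,r))/r^d$ is finite almost everywhere. Restricting $P$ to one surface and to a set on which this supremum is bounded gives a feature. Countably many such features exhaust the rectifiable part, so (b) gives the other inclusion.
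\end{proof}

{\bf Remark:} We average the signature over a ball, rather than reading it only on the ridge, because off the ridge it responds to curvature at first order. This is used in Lemma \ref{improve}.

\section{Testing for Singular Features}

Let $\pi_N(P)$ be the supremum of the masses of the $(N,h_0)$-features $Q\le P$. Given an i.i.d.\ sample from $P$, compute the scores from the kernel density estimator, and let $\hat\pi$ be the fraction of sample points with score at most $M$.

\begin{theorem}\label{test}
Given $N_1$, $\epsilon$ and $D$, there are $M$, $N_2$ and $C$ such that the following holds for all $P$ and all $h_0,\beta\in(0,1)$. If $n\ge C\bigl(h_0^{-d}+\log\frac1{h_0\beta}\bigr)$ then, with probability at least $1-\beta$,
$$
\pi_{N_1}(P)-\epsilon\ \le\ \hat\pi\ \le\ \pi_{N_2}(P)+\epsilon .
$$
\end{theorem}

Thus the test that rejects $\pi_{N_2}(P)\le\pi_0$ when $\hat\pi>\pi_0+\epsilon$ has level $\beta$. It has power at least $1-\beta$ whenever $\pi_{N_1}(P)>\pi_0+2\epsilon$, whatever the clutter.

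\medskip
\begin{proof}
Fix $N$ and tile $\R^D$ by cubes of side $h_0$. Let ${\cal C}$ be the class of unions of cubes that all meet both $B(0,1/2)$ and the $Nh_0$-neighborhood of a common $N$-surface. The relevant surfaces have an $h_0$-net of log-cardinality $O(h_0^{-d}+\log(1/h_0))$ (Kolmogorov and Tikhomirov, 1959), and each neighborhood meets $O(h_0^{-d})$ cubes. So $\log|{\cal C}|$ obeys the same bound. By Hoeffding's inequality, $|P_n-P|\le\epsilon/2$ on ${\cal C}$ with probability at least $1-\beta/2$.

On this event let $Q\le P$ be an $(N,h_0)$-feature. On each cube $R$ take the multiple of $P_n|_R$ that has mass $\min\{Q(R),P_n(R)\}$. The result is a $(C_DN,h_0)$-feature below $P_n$. The mass lost is at most $\sum_{Q(R)>0}(P(R)-P_n(R))_+\le\epsilon/2$. Hence $\pi_{C_DN}(P_n)\ge\pi_N(P)-\epsilon/2$, and the same holds with $P$ and $P_n$ exchanged.

Take $M=M(C_DN_1,\epsilon/2,D)$, $N'=N(M,\epsilon/2,D)$ and $N_2=C_DN'$. Theorem \ref{main}, applied to $P_n$, gives $\pi_{C_DN_1}(P_n)-\epsilon/2\le\hat\pi\le\pi_{N'}(P_n)+\epsilon/2$. Now use the previous paragraph with $N=N_1$ and $N=N'$.
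\end{proof}

\section{Examples}

\subsection{Intersecting Curves and Voronoi Foam}

Take a bounded density on a finite union of $d$-dimensional Lipschitz graphs, such as two crossing curves or the walls of a Voronoi partition. Move each point by at most $h_0$, in any way. The result is an $(N,h_0)$-feature with $N$ independent of $h_0$, since the graphs can be parametrized on separated subcubes of $[0,1]^d$. By Theorem \ref{main}(b), one threshold retains all but $\epsilon$ of it for every $h_0$. This remains true when the rest of the distribution is chosen by an adversary.

\subsection{Dimensional Leakage}

Genovese et al.\ observed that structure of one dimension shows up in ridges of another. Let $d'<d$ and $h_0>0$. A measure lying below a feature of dimension $d'$ and a feature of dimension $d$ is carried by $O(h_0^{-d'})$ balls, each of mass $O(h_0^d)$. So Theorem \ref{main}(a) gives
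$$
P(A_d\le M\ \mbox{and}\ A_{d'}\le M)\le2\epsilon+C_{M,\epsilon,D}\,h_0 .
$$
Leakage therefore vanishes as $h_0\to0$, uniformly over $P$.

\section{Theory}

We first show that a bounded score makes $P$ nearly flat, with errors that are square summable over scales. We then show that these errors cancel to first order, and use this to build the surface. Part (b) is proved last. Until then, constants $C,c>0$ depend only on $D$ and on any subscripts.

\subsection{Flatness}

For $x\in\supp P$ let $r_j=2^{-j}$ and $m_j(x)=P(B(x,r_j))$. Covering a ball by sets of diameter $r_j$ gives
\begin{equation}\label{cover}
\int_{B(w,Rr_j)}\frac{dP(x)}{m_j(x)}\le CR^D\qquad(R\ge1).
\end{equation}
For a signed measure $\mu$, let $\|\mu\|_{x,r}$ be the supremum of $|\mu(f)|$ over 1-Lipschitz $f$ vanishing outside $B(x,r)$, and let $\|\mu\|_r=\|\mu\|_{0,r}$. A {\em flat measure} is $\kappa{\cal H}^d|_L$, where $\kappa\ge0$ and $L$ is an affine $d$-plane. Define
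$$
P_{x,j}(\cdot)=\frac{P(x+r_j\,\cdot)}{m_j(x)},\qquad \alpha_j^\circ(x)=\min_\sigma\|P_{x,j}-\sigma\|_2,
$$
where $\sigma$ ranges over flat measures with $0\in L$. Testing with Lipschitz approximations to the indicators of $B(0,1)$ and $B(0,1/2)$ shows that, for some $c_0\in(0,1)$,
\begin{equation}\label{halve}
\alpha_j^\circ(x)\le c_0\quad\Longrightarrow\quad\kappa\asymp1\ \mbox{ and }\ m_{j+1}(x)\ge2^{-d-1/4}m_j(x).
\end{equation}

Call a scale $j\ge0$ {\em regular} for $x$ if $2^{(D+1)j}m_j(x)\ge2^{(D+1)i}m_i(x)$ for all $i\le j$. Then $P_{x,j}(B(0,R))\le(2R)^{D+1}$ for $R\ge1$. Scale $0$ is regular. If $j$ is the last regular scale up to $n$, then by (\ref{halve})
\begin{equation}\label{last}
m_n(x)\le2^{-(D+1)(n-j)}m_j(x),\qquad\mbox{and}\quad\alpha_j^\circ(x)>c_0\ \mbox{ if }j<n .
\end{equation}
Put $\alpha_j=\min(1,\alpha_j^\circ)$ at regular scales and $\alpha_j=1$ for all other integers $j$. Finally let
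$$
a_j(x)=\sup_{k\ge0}2^{-k/4}\alpha_{j-k}(x)\in(0,1].
$$
Fix a smooth radial function $\chi$ with $1_{B(0,3/4)}\le\chi\le1_{B(0,1)}$.

\begin{lemma}\label{flat}
Let $\sigma=\kappa{\cal H}^d|_L$ and $\sigma'=\kappa'{\cal H}^d|_{L'}$, where both planes meet $B(0,1/2)$. Let $e$ be the maximum of $|(\sigma-\sigma')(\chi q)|$ over monomials $q$ of degree at most $2$. Then $\|\sigma-\sigma'\|_2\le Ce$, and $\kappa'\dist(y,L')\le Ce$ for $y\in L\cap B(0,1)$.
\end{lemma}

\begin{proof}
We may assume that $\max(\kappa,\kappa')=1$, and then that $e$ is small. The masses of $\chi\sigma$ and $\chi\sigma'$ are bounded below, so after normalization their means and covariances differ by $O(e)$. Each mean is the point of the plane nearest to $0$. Each covariance is a multiple, of order $1$, of the projection onto the direction of the plane. Hence a rigid motion that moves $B(0,3)$ by $O(e)$ takes $L$ to $L'$. Comparing masses then gives $|\kappa-\kappa'|\le Ce$.
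\end{proof}

\begin{lemma}\label{small}
There is $\epsilon_0>0$ with the following property. Suppose that $a=a_j(x)\le\epsilon_0$. Let $\mu=P_{x,j}$, let $\sigma$ attain $\alpha_j^\circ(x)$, and let $\Pi$ be the projection onto its plane $L$. Then, computing all quantities from $\mu$, for $1/2\le h\le1$:

(i) $\|\mu-\sigma\|_R\le CaR^{d+3/2}$ for $1\le R\le1/a$, and $\|\mu-\sigma\|_R\le CaR^{D+3}$ for all $R\ge1$.

(ii) $v_h(y)=-\Pi^\perp y/h+O(a)$ and $\Sigma_h(y)=\Pi+O(a)$ in $C^3(B(0,4))$.

(iii) $\delta(0,h)\le Ca^2$.
\end{lemma}

\begin{proof}
Let $1\le2^k\le R\le1/a$. Then $\alpha_{j-k}\le a^{3/4}\le c_0$, so (\ref{halve}) gives $\mu(B(0,2^k))\le2^{k(d+1/4)}$. Hence there are flat measures $\sigma_k$ through $0$, with $\sigma_0=\sigma$, such that $\|\mu-\sigma_k\|_{2^{k+1}}\le a2^{k(d+3/2)}$. By homogeneity,
$$
\|\sigma_k-\sigma_{k-1}\|_R=(R/2^k)^{d+1}\|\sigma_k-\sigma_{k-1}\|_{2^k}\le2aR^{d+1}2^{k/2}.
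$$
Summing over $k$ gives the first bound in (i). For $R>1/a$, regularity gives $\|\mu-\sigma\|_R\le CR^{D+2}\le CaR^{D+3}$.

By (i), each derivative of $(\mu-\sigma)*\phi_h$ is $O(a)$ on $B(0,4)$. Also $\sigma*\phi_h(y)$ is a multiple, of order $1$, of $\exp(-|\Pi^\perp y|^2/2h^2)$. This proves (ii), and shows that $1-S_d=O(a)$ on $B(0,4)$.

It remains to find a ridge point. The projection $\Psi(y)$ onto the last $D-d$ eigenvectors is continuous and equals $\Pi^\perp+O(a)$. The map $y\mapsto y+h\Pi^\perp\Psi(y)v_h(y)$ is $O(a)$ on $L^\perp\cap B(0,1/2)$, so it has a fixed point by Brouwer's theorem. At that point $\Psi v_h=0$, because $\Pi^\perp$ is injective on the range of $\Psi$.
\end{proof}

\subsection{A Bounded Score Forces Flatness}

We begin with the case of a perfect signature.

\begin{lemma}\label{rigid}
Let $\nu\ne0$ have polynomial growth. If $S_d(y,h)=1$ whenever $h>0$ and $\dist(y,\supp\nu)\le h$, then $\nu$ is flat.
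\end{lemma}

\begin{proof}
By (\ref{sig}), $\lambda_{d+1}=-1$ at these points, and $\lambda_d\ge0$ if $d\ge1$. Thus the covariance $\Sigma_h$ has rank at most $d$, and $\nu$ lives on a $d$-plane. This settles $d=0$. Otherwise identify the plane with $\R^d$ and let $q_h$ be the $d$-dimensional Gaussian smoothing of $\nu$. Then $\nabla^2\log q_h\succeq0$ within distance $h$ of $\supp\nu$.

On the support, $\partial q_h/\partial h=h\Delta q_h\ge0$, so $q_h\le q_1=:q$ there for $h\le1$. Hence $\nu$ has a Lebesgue density, and this density is at most $q$. Fix $y_0$ and a small $\tau>0$. By polynomial growth, $\log q(y)-\tau|y-y_0|^{1/2}$ attains its maximum at some $y^*$. If $y^*\ne y_0$, then $\log q$ has a negative second derivative at $y^*$ in the direction $y^*-y_0$. So $B(y^*,1)$ misses $\supp\nu$, and
$$
q(y^*)\le\int_{|w|>1}q(y^*+w)\phi_1(w)\,dw\le q(y^*)\int_{|w|>1}e^{\tau|w|^{1/2}}\phi_1(w)\,dw .
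$$
This is false for small $\tau$. Thus $y^*=y_0$, and letting $\tau\to0$ gives $q\le q(y_0)$. Since $y_0$ is arbitrary, $q$ is constant. Gaussian convolution is injective on tempered distributions, so $\nu$ is flat.
\end{proof}

In the rest of this subsection and in the next, $0<h_0\le1/2$, and $J$ is the largest integer with $r_{J+1}\ge h_0$. Let $E\subset\supp P$ be a nonempty compact set on which $A_d\le M$. Let $w^*$ be a nearest point of $E$ to $w$, chosen measurably, and let $U_j=\{x\in\supp P:\dist(x,E)\le r_j\}$. For $K\ge2$ put
\begin{align*}
e_j(w)&=1\{r_j/K<\dist(w,E)\le2Kr_j\}+\int_{[r_j/K,Kr_j]\cap[h_0,1]}\delta(w^*,h)\,\frac{dh}h,\\
\bar e_j(x)&=\frac1{m_j(x)}\int_{B(x,Kr_j)}e_j\,dP .
\end{align*}
Since $A_d(w^*)\le M$, and by (\ref{cover}),
\begin{equation}\label{err}
\sum_je_j(w)\le C_{K,M},\qquad\sum_j\int\bar e_j\,dP\le C_{K,M}.
\end{equation}
Call $(x,j)$ {\em $K$-clean} if $j$ is regular for $x$, $\dist(x,E)\le r_j/K$, $[r_j/K,Kr_j]\subset[h_0,1]$ and $\bar e_j(x)\le1/K$. For such a pair, every $w\in B(x,Kr_j)$ with $e_j(w)<1$ satisfies $|w-w^*|\le r_j/K$.

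In the next two proofs $P,E,h_0,x,j$ all vary along a sequence with $K\to\infty$. We use coordinates in which $x=0$ and $r_j=1$.

\begin{lemma}\label{clean}
For every $\tau>0$ there is $K=K(\tau,M,D)$ such that $\alpha_j(x)\le\tau$ for all $K$-clean pairs.
\end{lemma}

\begin{proof}
Take a sequence of counterexamples. By regularity, a subsequence of the measures $P_{x,j}$ converges vaguely to some $\nu\ne0$ of polynomial growth. Their Gaussian smoothings converge with all derivatives, locally uniformly in $(y,h)$. Let $z\in\supp\nu$. Since $\bar e_j(x)\to0$, there are points $w\to z$ with $e_j(w)\to0$. Then $w^*\to z$ and $\int_{1/K}^K\delta(w^*,h)\,dh/h\to0$. So the signature of $\nu$ equals $1$ on $B(z,h)$ for every $h$. By Lemma \ref{rigid}, $\nu$ is flat, with plane $L$ say.

The ridge of $\nu$ is $L$, and its Hessian has a gap after the $d$th eigenvalue. So limits of ridge points lie in $L$. If $0\notin L$, then for each $h<\dist(0,L)$ we eventually have $\delta(x^*,h)=1$. By Fatou's lemma this contradicts $A_d(x^*)\le M$. Hence $0\in L$ and $\alpha_j(x)\to0$, a contradiction.
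\end{proof}

Next we linearize. When the deficit is negligible relative to the flatness error, that error is a small multiple of the errors at other scales.

\begin{lemma}\label{improve}
There is $C_0=C_0(D)$ with the following property. For each $\eta=2^{-i}\le1/8$ there is $K\ge2/\eta$ such that, if $(x,j)$ is $K$-clean, $a_j(x)\le1/K$ and $\bar e_j(x)\le a_j(x)^2/K$, then
$$
\alpha_j(x)\le C_0\eta\Bigl(a_j(x)+\alpha_{j+i}(x)+\frac1{m_j(x)}\int_{B(x,4r_j)\cap U_{j+i}}\alpha_{j+i}\,dP\Bigr).
$$
\end{lemma}

\begin{proof}
Fix $\eta$ and take any sequence that satisfies the hypotheses. It suffices to prove the inequality along a subsequence. Use the notation of Lemma \ref{small}. After rotating, and multiplying $\mu$ and $\sigma$ by a constant of order $1$, we may take $\sigma$ to be Lebesgue measure on $L=\R^d$. Write $y=(y_1,y_2)\in\R^d\times\R^{D-d}$. By Lemma \ref{small}(i), a subsequence of $(\mu-\sigma)/a$ converges to a tempered distribution $T$ with
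\begin{equation}\label{growth}
|T(f)|\le CR^{d+3/2}\,{\rm Lip}(f)\qquad\mbox{for smooth $f$ supported in $B(0,R)$, $R\ge1$.}
\end{equation}
With $\psi_h=(T*\phi_h)/(\sigma*\phi_h)$, we have $H_h=-\Pi^\perp+ah^2\nabla^2\psi_h+o(a)$ locally uniformly.

{\em Step 1: identifying $T$.} Let $z\in L$. The mass of $B(z,1/8)$ is bounded below, so this ball contains a point $w$ with $e_j(w)=o(a^2)$. Then $B(z,1/4)\subset B(w^*,h)$ for $h\ge1/2$, and so
$$
\int_{1/2}^1\int_{B(z,1/4)}(1-S_d)^2\,dy\,dh=o(a^2).
$$
To first order, the two groups of eigenvalues of $H_h$ are those of its two diagonal blocks. So (\ref{sig}) and $H_h\succeq-I$ give
$$
\nabla^2_{y_1}\psi_1\succeq0,\qquad\nabla^2_{y_2}\psi_1=0\qquad\mbox{for }|y_2|<1/4 .
$$
Since $\psi_1$ is real analytic, $\psi_1(y)=u(y_1)+y_2\cdot g(y_1)$ everywhere. Here $u$ is convex, and $u$ and $g$ have polynomial growth.

Let $R\ge1$ and $\rho^2=1+R^2$. Convolving $T*\phi_1$ with $\phi_R$ shows that $T*\phi_\rho(y_1,0)=c\rho^{d-D}(u*\phi_R)(y_1)$. By (\ref{growth}) the left side is $O(R^{d-D+1/2})$ for $|y_1|\le R$. Jensen's inequality gives $u\le u*\phi_R$, so $u(y_1)\le C(1+|y_1|)^{1/2}$. A convex function with this bound is constant. Then $y_2\cdot\nabla^2g\succeq0$ for both $y_2$ and $-y_2$, so $g$ is affine.

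It follows that $T(f)=\int_L(uf+g\cdot\nabla_{y_2}f)$, since both sides have the same convolution with $\phi_1$. Let $\sigma'$ be the image of $(1+au)\sigma$ under $y_1\mapsto(y_1,ag(y_1))$. This is a flat measure, with plane $L'$ say, and
\begin{equation}\label{weak}
(\mu-\sigma')(f)=o(a)\qquad\mbox{for smooth compactly supported }f .
\end{equation}
Since $\|\mu-\sigma'\|_5=O(a)$, this holds uniformly over $C^2$-bounded families supported in $B(0,5)$.

{\em Step 2: Lipschitz test functions.} Let $w\in\supp\mu\cap B(0,4)$ be within $\eta/4$ of $L$. Eventually $\mu(B(w,2\eta))\le C\eta^d$ for all such $w$. So there is a flat measure $\sigma_w$ through $w$ with $\|\mu-\sigma_w\|_{w,2\eta}\le C\eta^{d+1}\alpha_{j+i}(w)$; take $\sigma_w=0$ if $\alpha_{j+i}(w)=1$. Apply Lemma \ref{flat}, rescaled to $B(w,\eta)$, to $\sigma_w$ and $\sigma'$. With (\ref{weak}), this gives
\begin{equation}\label{local}
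\|\mu-\sigma'\|_{w,2\eta}+\eta^d\dist(w,L')\le C\eta^{d+1}\alpha_{j+i}(w)+o(a).
\end{equation}

Let $z_l$ be the points of $(\eta/\sqrt D)\mathbb{Z}^d$ in $L\cap B(0,3)$. The mass of $B(0,4)\setminus U_{j+i}$ is $o(1)$, because $e_j\ge1$ on the part of this set in the support. So $B(z_l,\eta/4)\cap U_{j+i}$ has mass at least $c\eta^d$. Choose $w_l$ in this set with $\alpha_{j+i}(w_l)$ at most the average over the set. Take fixed smooth $\chi_l\ge0$ supported in $B(z_l,\eta)$, with $|\nabla\chi_l|\le C/\eta$ and $\sum\chi_l=1$ near $L\cap B(0,2)$. For 1-Lipschitz $f$ supported in $B(0,2)$, write
$$
f=\sum_l\chi_l\,(f-f(z_l))+\sum_lf(z_l)\chi_l+\Bigl(1-\sum_l\chi_l\Bigr)f
$$
and integrate against $\mu-\sigma'$. The terms of the first sum are $C$-Lipschitz, so (\ref{local}) applies at $w_l$. The second sum contributes $o(a)$ by (\ref{weak}). The absolute value of the last term is at most a fixed smooth function with compact support disjoint from $L$. Its $\sigma'$-integral is eventually $0$, so its $\mu$-integral is $o(a)$. Thus
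$$
\|\mu-\sigma'\|_2\le C\eta\int_{B(0,4)\cap U_{j+i}}\alpha_{j+i}\,d\mu+o(a).
$$
By (\ref{local}) at $w=0$, translating $\sigma'$ to pass through $0$ costs at most $C\eta\alpha_{j+i}(x)+o(a)$. None of the constants $C$ depends on $\eta$, and eventually $o(a)\le\eta a$.
\end{proof}

\begin{lemma}\label{sum}
$\displaystyle\sum_{j=0}^J\int_{U_j}a_j^2\,dP\le C_M$.
\end{lemma}

\begin{proof}
We first show that, for $0<\tau\le c_0$,
\begin{equation}\label{few}
\sum_{n=0}^JP\{x\in U_n:\ a_n(x)>\tau\}\le C_{\tau,M}.
\end{equation}
If $a_n>\tau$ then $\alpha_{n-k}>\tau$ for some $k\le4\log_2(1/\tau)$. The sets $U_n$ decrease, so it is enough to prove (\ref{few}) with $\alpha_n$ in place of $a_n$. Take $K$ from Lemma \ref{clean}. Suppose that $x\in U_n$ and $\alpha_n(x)>\tau$, and let $j$ be the last regular scale up to $n$. By (\ref{last}), $\alpha_j(x)>\tau$, so $(x,j)$ is not clean. There are three cases.

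If $\dist(x,E)>r_j/K$ or $r_j/K<h_0$, then $r_n/K<\dist(x,E)\le r_n$ or $r_n<Kh_0$. For each $x$ this allows at most $C_K$ values of $n$.

If $Kr_j>1$, then $m_n(x)\le(Kr_n)^{D+1}$ by (\ref{last}). By (\ref{cover}) this has probability at most $C_Kr_n$.

If $\bar e_j(x)>1/K$, then (\ref{last}) gives
$$
1\le\frac{K2^{-(D+1)(n-j)}}{m_n(x)}\int_{B(x,Kr_j)}e_j\,dP .
$$
By (\ref{cover}) this has probability at most $C_K2^{-(n-j)}\int e_j\,dP$. Summing over $j\le n$ and using (\ref{err}) proves (\ref{few}).

Now let ${\cal A}=\sum_{j=0}^J\int_{U_j}\alpha_j^2\,dP$, which is finite. Since $a_j^2\le\sum_k2^{-k/2}\alpha_{j-k}^2$, the sum in the lemma is at most $C({\cal A}+1)$. Take $\eta$ and $K$ as in Lemma \ref{improve}. Where its hypotheses hold, $x\in U_{j+i}$ and $j+i\le J$. By Cauchy--Schwarz, regularity and (\ref{cover}), these pairs contribute at most $C\eta^2({\cal A}+1)$ to ${\cal A}$. Every other pair has $a_j>1/K$, or $a_j^2\le K\bar e_j$, or $\dist(x,E)>r_j/K$, or $[r_j/K,Kr_j]\not\subset[h_0,1]$. The last two conditions allow $C_K$ scales for each $x$. So by (\ref{few}) and (\ref{err}), these pairs contribute at most $C_{K,M}$. Choose $\eta$ with $C\eta^2\le1/2$.
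\end{proof}

\subsection{From Flatness to a Surface}

The {\em 3-variation} of a sequence $(z_j)$ is the supremum of $(\sum_k|z_{j_{k+1}}-z_{j_k}|^3)^{1/3}$ over increasing sequences of indices. It is a seminorm, and it is at most the sum of the absolute increments. We use the inequality of L\'epingle (1976): the 3-variation of a real martingale $(Z_j)$ has $L^2$ norm at most $C\sup_j\|Z_j\|_{L^2}$.

\begin{lemma}\label{cancel}
There are an integer $N_0=N_0(M,\epsilon,D)$ and a set $G\subset E$ with $P(E\setminus G)\le\epsilon$ such that, for $x\in G$ and over the range $0\le j\le J-N_0$,
$$
N_0^{-1}\le m_j(x)/r_j^d\le N_0,\qquad\sum_ja_j(x)^2\le N_0,
$$
and the 3-variation of $(\Sigma_{r_j}(x))_j$ is at most $N_0$.
\end{lemma}

\begin{proof}
Let $G_j=\{x\in E:a_j(x)\le\epsilon_0\}$. For $x\in G_j$ use the notation of Lemma \ref{small}, and put $\beta_j(x)=\int|\Pi^\perp w|^2e^{-|w|^2/4}d\mu(w)$. Sums over $j$ run from $0$ to $J$.

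{\em Step 1: thickness.} We claim that $\sum_j\int_{G_j}\beta_j\,dP\le C_M$. In rescaled coordinates, for $w\in\supp\mu$ and $R=1+|w|$,
$$
|\Pi^\perp w|\le CR^{2D+5}\bigl(a_j(x)+a_j(w)\bigr).
$$
This is trivial if $a_j(w)>\epsilon_0$. Otherwise let $f(y)=|\Pi^\perp y|\chi(y-w)$, which is $CR$-Lipschitz and vanishes on $L$. Lemma \ref{small}(i) gives $\mu(f)\le CR^{D+4}a_j(x)$. The flat approximation at $w$ is symmetric about $w$, so Jensen's inequality gives $\mu(f)\ge\mu(B(w,1))(c|\Pi^\perp w|-CRa_j(w))$. Regularity at $w$ gives $\mu(B(w,1))\ge(2R)^{-D-1}$, and the bound follows. Squaring it and using (\ref{cover}),
$$
\int_{G_j}\beta_j\,dP\le C\int a_j(w)^2\exp\bigl(-\dist(w,E)^2/16r_j^2\bigr)\,dP(w).
$$
The integrals over $U_j$ are summed by Lemma \ref{sum}. For each $w$, the exponentials sum to at most $C$ over those $j$ with $w\notin U_j$. This proves the claim.

{\em Step 2: the increments are tangential derivatives.} Let $\theta_h=h^{D-d}p_h$ and $\Phi_h=(\log\theta_h,\Sigma_h)$. Write $\partial_i=h\,\partial/\partial y_i$ and ${\cal D}_i=\sum_k\Sigma_{ik}\partial_k$. The heat equation gives
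$$
h\frac{\partial\log\theta}{\partial h}=\tr\Sigma-d+|v|^2,\qquad
h\frac{\partial\Sigma}{\partial h}=2\Sigma H+\sum_i\partial_i^2\Sigma+2\sum_iv_i\partial_i\Sigma .
$$
Evaluate at $x\in G_j$ with $r_{j+1}\le h\le r_j$, and write $\simeq$ for equality up to $O(a_j^2+\beta_j)$. By Lemma \ref{small}(ii), $v$ and the first two derivatives of $\Sigma$ are $O(a_j)$. The first $d$ eigenvalues of $\Sigma$ are $1+O(a_j)$. The others are nonnegative, with sum at most $\tr(\Pi^\perp\Sigma)\le C\beta_j$. Hence
$$
\tr\Sigma-d\simeq\tr(\Sigma^2H),\qquad(\Sigma H)_{il}\simeq(\Sigma^2H)_{il}\simeq{\cal D}_i(\Sigma v)_l .
$$
Also $\sum_i(\partial_i^2\Sigma-{\cal D}_i\partial_i\Sigma)\simeq\sum_{i,k}\Pi^\perp_{ik}\partial_i\partial_k\Sigma$. The entries of the last matrix are sums of fourth cumulants of $(W-x)/h$ with two arguments normal to $L$. Expanding them in moments and using Cauchy--Schwarz shows that they are $O(\beta_j)$.

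So each coordinate of $h\,\partial\Phi_h/\partial h$ is $\simeq\sum_i{\cal D}_iV_i$, where the $V_i$ are fixed linear combinations of the entries of $\Sigma v$ and $\partial_k\Sigma$. These functions are defined on all of $\R^D$ and involve no choice of plane. By Lemma \ref{small}(ii), they are $O(a_j(x'))$ in the rescaled $C^2$ norm on $B(x',4r_j)$ whenever $a_j(x')\le\epsilon_0$. From now on we treat one coordinate of $\Phi$.

{\em Step 3: mean zero pieces.} Take a smooth lattice partition of unity $(\chi_{jl})_l$ at scale $r_j$, with supports of diameter at most $r_j$. Keep those $l$ for which the support contains a point $z_{jl}\in G_j$. Let $B_{jl}=B(z_{jl},r_j)$ and let $a_{jl}$ be the infimum of $a_j$ on $B_{jl}\cap\supp P$. These sets lie in $U_j$ and have bounded overlap, so
$$
w_j:=\sum_la_{jl}^2P(B_{jl})\quad\mbox{satisfies}\quad\sum_jw_j\le C_M .
$$
By regularity, bounded dilates of $B_{jl}$ have mass $O(P(B_{jl}))$. Consider the function
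$$
\int_{r_{j+1}}^{r_j}\sum_i{\cal D}_i(\chi_{jl}V_i)\,\frac{dh}h,
$$
and apply Lemma \ref{small} at a point of $B_{jl}$ where $a_j\le\min(\epsilon_0,2a_{jl})$. The function is $Ca_{jl}/r_j$-Lipschitz. Its $P$-integral is $O(a_{jl}^2P(B_{jl}))$: replacing $\Sigma$ by $\Pi$ in ${\cal D}_i$, and then $\mu$ by $\sigma$, each make an error of this order, and the remaining integral vanishes by the divergence theorem on $L$.

Subtract an $O(a_{jl}^2)$ multiple of a smooth bump that equals $1$ on $B_{jl}$ and is supported in the doubled ball $2B_{jl}$. We obtain a $Ca_{jl}/r_j$-Lipschitz function $b_{jl}$, supported in $2B_{jl}$, with $\int b_{jl}\,dP=0$. Put $b_j=\sum_lb_{jl}$. Then $|b_j|\le C$ and, by Steps 1 and 2,
\begin{equation}\label{rem}
\sum_j\int_{G_j}|\Phi_{r_j}-\Phi_{r_{j+1}}-b_j|\,dP\le C_M .
\end{equation}

{\em Step 4: martingales.} Shift the dyadic grid by a uniform random vector in $[0,1]^D$. For $k\ge0$ let $\mathbb{E}_k$ be conditional expectation under $P$ given the cubes of side $r_k$. For $k<0$ let it be expectation under $P$. Norms are in $L^2$ of $P$ and the shift. For $k\ge j$, the Lipschitz bound gives $\|b_j-\mathbb{E}_kb_j\|^2\le C4^{j-k}w_j$. For $k\le j$, we have $\mathbb{E}_kb_{jl}=0$ unless the grid cuts $2B_{jl}$, which has probability at most $C2^{k-j}$. So $\|\mathbb{E}_kb_j\|^2\le C2^{k-j}w_j$. With $\Delta_k=\mathbb{E}_k-\mathbb{E}_{k-1}$, we get
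$$
b_j=\sum_{m\in\mathbb{Z}}\Delta_{j+m}b_j,\qquad\|\Delta_{j+m}b_j\|^2\le C2^{-|m|}w_j .
$$
For each $m$ and each shift, $(\Delta_{j+m}b_j)_j$ is a martingale difference sequence. Apply L\'epingle's inequality and sum over $m$. The 3-variation of the partial sums of $(b_j)$ has $L^2(P)$ norm at most $C_M$.

{\em Step 5: conclusion.} By Markov's inequality, off a subset of $E$ of mass $\epsilon$, this 3-variation, the sum $\sum a_j^2$ and the sum of the integrands in (\ref{rem}) are at most $C_{M,\epsilon}$ for every coordinate. Let $G$ be the remaining set. A point $x\in G$ lies outside $G_j$ for at most $n_0=C_{M,\epsilon}$ values of $j$. So each $j\le J-n_0$ has a regular scale in $[j,j+n_0]$, and therefore $P_{x,j}(B(0,R))\le C_{n_0}R^{D+1}$ for $R\ge1$. In this range, with constants depending on $n_0$, we have $\theta_{r_j}\asymp m_j/r_j^d$, $m_{j-1}\asymp m_j$ and $\|\Sigma_{r_j}\|=O(1)$. Thus the at most $n_0$ exceptional increments of $\Phi$ are bounded, and $(\Phi_{r_j}(x))$ has 3-variation at most $C_{M,\epsilon}$. Since $\theta_1(x)\asymp1$, the lemma follows.
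\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We may lose a fixed multiple of $\epsilon$. First let $h_0>0$. If $h_0$ is bounded below in terms of $M,\epsilon,D$, then $P$ itself is a feature, so assume that $h_0$ is small. Choose $E$ to contain all but $\epsilon$ of the mass of $\{A_d\le M\}$ and apply Lemma \ref{cancel}. The upper bound on $m_j$ gives (F2) for $Q=P|_G$. When $d=0$, the lower bound gives (F1). So let $d\ge1$.

Put $\eta=10^{-3}$, $J_1=J-N_0-11$ and $s=r_{J_1}\le C_{N_0}h_0$. There is $\epsilon_1=\epsilon_1(N_0,D)>0$ such that, if $x\in G$, $j\le J_1$ and $a_j(x)\le\epsilon_1$, then the projection $\Pi$ of Lemma \ref{small} satisfies
\begin{equation}\label{slab}
\|\Sigma_{r_j}(x)-\Pi\|\le\eta,\qquad|\Pi^\perp(y-x)|\le\eta r_j\quad\mbox{for all }y\in G\cap B(x,r_j).
\end{equation}
Indeed, if $y$ violated this, testing with $(\eta r_j-|\cdot-y|)_+$ would give $\alpha_j(x)\ge c\,m_{j+11}(y)/m_j(x)\ge cN_0^{-2}$.

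Call an integer interval $[i,j]$ an {\em event} for $x$ if $a_j(x)>\epsilon_1$ or $\|\Sigma_{r_j}(x)-\Sigma_{r_i}(x)\|>\eta$. By Lemma \ref{cancel}, each $x\in G$ has at most $C_{N_0}$ disjoint events in $[0,J_1]$. A {\em $\Lambda$-chart of size $r$} for a set $X$ is a map $g$ from $X$ to a ball of radius $r$ in $\R^d$ such that
$$
|x-y|\le\Lambda\bigl(|g(x)-g(y)|+s\bigr)\qquad(x,y\in X).
$$
Suppose that a set of diameter $O(r)$ is split into boundedly many parts with $\Lambda$-charts of size $O(r)$, where $\Lambda\ge1$. Then it has a $C\Lambda$-chart of size $r$: shrink the images and place them in separated balls.

{\em Claim.} If $X\subset G$ has diameter at most $r_i$, and each of its points has fewer than $n$ disjoint events in $[i,J_1]$, then $X$ has a $\Lambda_n$-chart of size $r_i$, where $\Lambda_0=1$ and $\Lambda_n=C\Lambda_{n-1}$.

When $i>J_1$ a constant map is a 1-chart, whatever $n$ is. When $n=0$ the set is empty. For the inductive step, first consider the points with $a_i>\epsilon_1$. Split them into boundedly many sets of diameter $r_{i+1}$ and apply the inductive hypothesis. Split the other points into boundedly many classes, on each of which $\|\Sigma_{r_i}-\Pi_0\|\le2\eta$ for a fixed rank $d$ projection $\Pi_0$. It suffices to treat one class, which we call $X$.

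Let $\rho(x)=r_j$, where $j\le J_1$ is the first index for which $[i,j]$ is an event, or $j=J_1+1$ if there is none. At scales between $2\rho(x)$ and $r_i$, (\ref{slab}) holds with $\|\Pi-\Pi_0\|\le4\eta$. Using the least dyadic radius that is at least $\max(|y-x|,2\rho(x))$, we get
$$
|\Pi_0^\perp(y-x)|\le10\eta\bigl(|y-x|+\rho(x)\bigr)\qquad(x,y\in X).
$$
The function $\tau(x)=\inf_{z\in X}(\rho(z)+|x-z|)$ is 1-Lipschitz and lies between $s/2$ and $\rho(x)$. Applying the last display at $z$ gives $|\Pi_0^\perp(y-x)|\le(|y-x|+2\tau(x))/100$.

Choose a maximal family $x_l\in X$ with $|x_l-x_k|\ge(\tau_l+\tau_k)/10$ for $l\ne k$, where $\tau_l=\tau(x_l)$. Then $|\Pi_0(x_l-x_k)|\ge|x_l-x_k|/2$. By maximality, $X$ splits into sets $X_l\subset B(x_l,\tau_l/4)$, and $\rho\ge3\tau_l/4$ on $X_l$. Choose $i_l$ with $\tau_l/4<r_{i_l}\le\tau_l/2$. Either $i_l>J_1$, or every point of $X_l$ has an event that ends before $i_l$. So, after splitting into sets of diameter $r_{i_l}$, induction gives a $C\Lambda_{n-1}$-chart $g_l:X_l\to B(0,\tau_l/100)$.

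Identify the range of $\Pi_0$ with $\R^d$ and put $g=\Pi_0x_l+g_l$ on $X_l$. For $x\in X_l$ and $y\in X_k$ with $l\ne k$,
$$
|g(x)-g(y)|\ge0.4\,|x_l-x_k|,\qquad|x-y|\le3.5\,|x_l-x_k| .
$$
So $g$ is a $C\Lambda_{n-1}$-chart of size $2r_i$. This proves the claim.

Taking $i=0$, we obtain a $\Lambda$-chart $g$ of size $1$ for $G$, with $\Lambda=C_{N_0}$. Choose a maximal subset of $G$ whose images are $s$-separated. On these images $g^{-1}$ is $2\Lambda$-Lipschitz, and it extends to a cube of side $2$ by Kirszbraun's theorem. Every point of $G$ is within $2\Lambda s$ of the resulting surface. This is (F1).

Finally let $h_0=0$. Apply the argument to the same set $E$ along a sequence of resolutions tending to $0$. Along a subsequence, the parametrizations converge uniformly and the features converge weakly. The limit is an $(N,0)$-feature below $P|_E$ with the required mass.
\end{proof}

\subsection{Features Have Bounded Scores}

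We use the decomposition theorem of Jones (1988), in the form given by Schul (2009). Let $f:[0,1]^d\to\R^D$ be 1-Lipschitz and let $0<\tau<1$. Then there are at most $C_\tau$ sets, on each of which $|f(s)-f(t)|\ge\tau|s-t|$, such that the image of the rest of the cube is covered by balls whose radii satisfy $\sum r^d\le C\tau$.

\medskip
\begin{proof}[Proof of Theorem \ref{main}(b)]
Constants may now depend on $N$ and $\epsilon$. We show that, off a set of $Q$-mass $\epsilon$,
\begin{equation}\label{goal}
m_j(x)\asymp r_j^d\quad\mbox{and}\quad\sum_j\alpha_j^\circ(x)^2\le C\qquad\mbox{over the range }Ch_0\le r_j\le1 .
\end{equation}
This is enough. By (\ref{last}), each irregular scale in this range is within a bounded distance of a scale with $\alpha^\circ>c_0$. So there are boundedly many irregular scales, and $\sum a_j(x)^2\le C$. Lemma \ref{small}(iii) and the bound $\delta\le1$ then give $A_d(x)\le C$.

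Steps 1 and 2 treat $h_0=0$. They do not use the assumption on the support of $P$.

{\em Step 1: a reference measure.} Let $d\ge1$ and let $f$ parametrize the surface. By the decomposition theorem and (F2), all but $\epsilon/2$ of $Q$ is carried by boundedly many sets $f(Z)$, where $Z$ is compact and $|f(s)-f(t)|\ge c|s-t|$ on $Z$. It suffices to treat one such set, with an arbitrarily small exceptional mass. Extend $f$ to a Lipschitz map on $\R^d$, and put $F(t)=(f(t),\dist(t,Z))\in\R^{D+1}$. Then
$$
c|u|\le|F(t+u)-F(t)|\le C|u|\qquad(t\in Z,\ u\in\R^d).
$$
Let $\omega$ be the image under $F$ of Lebesgue measure on a large fixed cube, and identify $\R^D$ with $\R^D\times\{0\}$. For $x\in f(Z)$ and $r\le1$ we have $\omega(B(x,r))\asymp r^d$. So $Q|_{f(Z)}\le C\omega$ by (F2).

Cut $F$ off outside a larger fixed cube. For a large constant $C_1$ put
$$
\ell_{t,j}=\nabla(F*\phi_{r_j})(t),\qquad\gamma_j(t)=r_j^{-d-1}\int_{|u|\le C_1r_j}|F(t+u)-F(t)-\ell_{t,j}u|\,du .
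$$
For $|u|\le C_1r$ we have $|e^{i\xi\cdot u}-1-i\xi\cdot u\,e^{-r^2|\xi|^2/2}|\le C\min(r^2|\xi|^2,1)$. So Plancherel's theorem gives $\sum_j\int\gamma_j^2\,dt\le C\int|\nabla F|^2\le C$.

Let $t\in Z$ and $x=f(t)$. If $\gamma_j(t)$ is small, then the integrand, being Lipschitz, is uniformly small relative to $r_j$. Hence $|\ell_{t,j}u|\ge c|u|/2$. The image $\sigma$ of Lebesgue measure under $u\mapsto x+\ell_{t,j}u$ is then a flat measure through $x$, and
\begin{equation}\label{ref}
\|\omega-\sigma\|_{x,3r_j}\le Cr_j^{d+1}\gamma_j(t).
\end{equation}
If $\gamma_j(t)$ is not small, this holds with $\sigma=0$. When $d=0$, treat each of the $N$ points separately, with $\omega=\sigma$ a unit mass at that point and $\gamma_j=0$.

{\em Step 2: comparing $P$ with $\omega$.} By the Besicovitch covering theorem, the set where $P(B(x,r))>\lambda\,\omega(B(x,r))$ for some $r\le1$ has $\omega$-mass at most $C/\lambda$. The same holds with $P$ and $\omega$ exchanged. So $m_j(x)\asymp r_j^d$ for all $j\ge0$, off a subset of $f(Z)$ of small $Q$-mass.

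Let $\nu=P+\omega$ and $g=d\omega/d\nu\le1$. For a dyadic grid in $\R^{D+1}$, let $\Delta_lg$ be the martingale differences of $g$ under $\nu$. For a cube $R$ of side $r_k$ and positive mass, let $g_R$ be the mean of $g$ on $R$, and put
$$
\zeta(R)=\sum_{l>k}2^{k-l}\Bigl(\frac1{\nu(R)}\int_R|\Delta_lg|^2\,d\nu\Bigr)^{1/2}.
$$
Orthogonality gives $\sum_R\zeta(R)^2\nu(R)\le C$. Since $\Delta_lg$ has mean zero on each cube of side $r_{l-1}$, every 1-Lipschitz $\varphi$ satisfies
$$
\Bigl|\int_R\varphi\,(g-g_R)\,d\nu\Bigr|\le Cr_k\,\nu(R)\,\zeta(R).
$$

There are finitely many dyadic grids such that every ball lies in a cube of comparable size from one of them. Take such a cube $R\supset B(x,3r_j)$. Then $\nu(R)\le Cr_j^d$ and $g_R\ge c$. Since $(g-g_R)\nu=(1-g_R)\omega-g_RP$, (\ref{ref}) gives
$$
\Bigl\|P-\frac{1-g_R}{g_R}\,\sigma\Bigr\|_{x,3r_j}\le Cr_j^{d+1}\bigl(\zeta(R)+\gamma_j(t)\bigr).
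$$
Test this with $|y_{D+1}|$ times a cutoff. The density of the flat measure, times the angle between its plane and $\R^D$, is $O(\zeta(R)+\gamma_j(t))$. So the plane can be rotated into $\R^D$ at the same cost, and $\alpha_j^\circ(x)\le C(\zeta(R)+\gamma_j(t))$. Markov's inequality now gives (\ref{goal}).

{\em Step 3: positive resolution.} Let $h_0>0$. Divide $[0,1]^d$ into equal cubes of side comparable to $h_0$. On the middle third of the cube with center $t_0$, replace $f(t)$ by $f(t_0)+(t-t_0,0)$. The map so defined on the middle thirds extends to a $C$-Lipschitz map on $[0,1]^d$. Its image contains a flat $d$-cube of side $\asymp h_0$ within $Ch_0$ of each point of $\supp Q$. Spread the mass at each such point uniformly over a nearby flat cube. (When $d=0$, move it to the nearest of the $N$ points.) By (F2), the resulting measure $Q'$ is a $(C,0)$-feature.

Apply Steps 1 and 2 to $Q'\le P'=P-Q+Q'$. Off a set of $Q$-mass $\epsilon$, each $x$ is within $Ch_0$ of a point $x'$ at which (\ref{goal}) holds for $P'$ at all scales. No mass has moved farther than $Ch_0$. So, for $j\ge1$ and $r_j$ above a large multiple of $h_0$,
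$$
m_j(x)\asymp r_j^d,\qquad\alpha_j^\circ(x;P)\le C\alpha_{j-1}^\circ(x';P')+Ch_0/r_j .
$$
Squaring and summing proves (\ref{goal}).
\end{proof}

\section{Discussion}

We have shown that ridges and eigensignatures, used across bandwidths, identify the $d$-dimensional structure of an arbitrary distribution or point cloud. Three questions remain.

First, Lemmas \ref{clean} and \ref{improve} are proved by compactness, so the constant $N(M,\epsilon,D)$ is not explicit. Theorem \ref{test} shows that a valid threshold exists, but it does not supply numerical values for it or for $N_2$.

Second, the exponent in the sample size depends only on $d$, but the constants depend on $D$. Our results therefore do not settle the conjecture of Genovese et al.\ (2016) about very high ambient dimension.

Finally, we treat only the Gaussian kernel, whose heat equation is used in Lemmas \ref{rigid}, \ref{improve} and \ref{cancel}. It would be useful to know whether Theorem \ref{main} holds for compactly supported kernels.

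\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aamari, E. and Berenfeld, C. (2024). A theory of stratification learning. arXiv:2405.20066.

Arias-Castro, E., Donoho, D. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. {\em Ann. Statist.} 34.

Azzam, J. and Schul, R. (2018). An analyst's traveling salesman theorem for sets of dimension larger than one. {\em Math. Ann.} 370.

Azzam, J. and Tolsa, X. (2015). Characterization of $n$-rectifiability in terms of Jones' square function: Part II. {\em Geom. Funct. Anal.} 25.

Azzam, J., Tolsa, X. and Toro, T. (2020). Characterization of rectifiable measures in terms of $\alpha$-numbers. {\em Trans. Amer. Math. Soc.} 373.

Chen, J., Li, R. and Yao, Z. (2026). Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171.

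D\k{a}browski, D. (2021). Sufficient condition for rectifiability involving Wasserstein distance $W_2$. {\em J. Geom. Anal.} 31.

David, G. and Semmes, S. (1991). Singular integrals and rectifiable sets in $\R^n$. {\em Ast\'erisque} 193.

David, G. and Toro, T. (2012). Reifenberg parameterizations for sets with holes. {\em Mem. Amer. Math. Soc.} 215.

Dorronsoro, J. (1985). A characterization of potential spaces. {\em Proc. Amer. Math. Soc.} 95.

Edelen, N., Naber, A. and Valtorta, D. (2016). Quantitative Reifenberg theorem for measures. arXiv:1612.08052.

Fefferman, C., Mitter, S. and Narayanan, H. (2016). Testing the manifold hypothesis. {\em J. Amer. Math. Soc.} 29.

Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2014). Nonparametric ridge estimation. {\em Ann. Statist.} 42.

Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2016). Finding singular features. arXiv:1606.00265.

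Jaye, B., Nazarov, F. and Tolsa, X. (2016). The measures with an associated square function operator bounded in $L^2$. arXiv:1612.04754.

Jones, P. (1988). Lipschitz and bi-Lipschitz functions. {\em Rev. Mat. Iberoam.} 4.

Jones, P. (1990). Rectifiable sets and the traveling salesman problem. {\em Invent. Math.} 102.

Kolmogorov, A. and Tikhomirov, V. (1959). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. {\em Uspekhi Mat. Nauk} 14.

L\'epingle, D. (1976). La variation d'ordre $p$ des semi-martingales. {\em Z. Wahrsch. Verw. Gebiete} 36.

Lerman, G. (2003). Quantifying curvelike structures of measures by using $L_2$ Jones quantities. {\em Comm. Pure Appl. Math.} 56.

Martinez, R., Tang, R. and Lin, L. (2026). A deep generative approach to stratified learning. arXiv:2604.10650.

McLeish, D. (1975). A maximal inequality and dependent strong laws. {\em Ann. Probab.} 3.

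Preiss, D. (1987). Geometry of measures in $\R^n$: distribution, rectifiability, and densities. {\em Ann. of Math.} 125.

Schul, R. (2009). Bi-Lipschitz decomposition of Lipschitz functions into a metric space. {\em Rev. Mat. Iberoam.} 25.

Tolsa, X. (2009). Uniform rectifiability, Calder\'on--Zygmund operators with odd kernel, and quasiorthogonality. {\em Proc. London Math. Soc.} 98.

Tolsa, X. (2015). Characterization of $n$-rectifiability in terms of Jones' square function: Part I. arXiv:1501.01569.

Tolsa, X. and Toro, T. (2015). Rectifiability via a square function and Preiss' theorem. {\em Int. Math. Res. Not.}; arXiv:1402.2799.
\par}

\end{document}
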